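# Which solutions of the multichain Linear Program come from policies?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For Markov Decision Processes with finite state and action spaces, Altman and Spieksma showed that the state-action frequencies of a policy and its deviation measure, when finite and suitably shifted, form a feasible solution of the multichain Linear Program. They asked whether every solution arises in this way. We determine exactly which ones do, with no assumption on the chain structure. The realizable solutions are characterized both by stopping rules and by a dual system of inequalities. Each is realized by a policy with finite memory, and realizability is decidable for rational data. All feasible solutions are realizable if and only if the model is unichain, and the realizable ones are dense if and only if it is weakly communicating. In a model with three states, the realizable set is not semialgebraic and the memory required is unbounded.

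**Keywords:** multichain Markov Decision Processes, linear programming, deviation measure, stopping rules, finite memory.

## INTRODUCTION

The Linear Program of Hordijk and Kallenberg [6,7] solves finite average cost Markov Decision Processes (MDPs), with or without constraints, whatever their chain structure. It has two groups of variables, $z$ and $\zeta$. The feasible values of $z$ are the state-action frequencies of policies [7], and Brázdil et al. [3] showed that two memory states suffice for objectives that depend only on these frequencies. Kallenberg [8] expressed $\zeta$ through the deviation matrix when the policy is stationary.

Altman and Spieksma [1, Theorem 3] extended this interpretation to all policies with a finite deviation measure: adding a large multiple of $z$ to that measure gives a feasible $\zeta$. They posed the converse as an open problem. As a step towards it they parametrized the feasible set by pairs of stationary policies [1, Theorem 4], but this does not tell whether a given pair $(z,\zeta)$ is produced by a single policy. We know of no later solution.

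Our first aim is to replace their implication by an equivalence, valid in every finite model (Theorem 5). A solution comes from a policy exactly when $\zeta$, up to a multiple of $z$, counts the visits made before a stopping time of a particular kind. The stopped state must be distributed according to $z$, and the mean stopping time must be the same on all recurrent classes of $z$. We also give a dual criterion. The proof shows that every finite deviation measure, even one defined only along a subsequence, is attained exactly with finite memory.

Our second aim is to describe the realizable set. We show that membership is decidable for rational data, and that it reduces to reachability in a graph when the classes of $z$ communicate in that graph. The question of [1] has a positive answer precisely for unichain models. In general, no finite system of polynomial inequalities describes the realizable set.

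Several of our tools are known.

- The balance equation for stopped chains, and the "naive" and "local" stopping rules, are found in Pitman [11] and Lovász and Winkler [9]. The two-phase policy of Section 5.2 is essentially that of [3].
- Solutions of flow equations that are not occupation measures are studied for absorbing models by Dufour and Prieto-Rumeau [4], who call them phantom measures.
- Successive supporting hyperplanes were used by Feinberg and Shwartz [5] to obtain ultimately stationary policies under weighted discounted criteria, and by Main and Randour [10] to obtain finite mixtures of pure policies for payoffs that are integrable under every policy. Our dual criterion is in the spirit of facial reduction [2].

The results of [5,10] do not cover deviation measures. These are undiscounted limits of expectations along subsequences, may be infinite, and form a set that need be neither bounded nor closed.

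Sections 1 and 2 give the model and the problem. Section 3 builds policies from stopping rules. Section 4 contains the characterization, and Section 5 its consequences. One dynamic programming lemma is proved in the Appendix.

## 1. MODEL AND ASSUMPTIONS

The state space $\mathbf X$ and the action space $\mathbf A$ are finite, and $\mathbf K=\mathbf X\times\mathbf A$. The transition probabilities are $P_{yav}$, and the initial distribution $\beta$ is fixed but arbitrary. For $w\in\mathbb R^{\mathbf K}$ and $V\in\mathbb R^{\mathbf X}$ put
$$\bar w(y)=\sum_a w(y,a),\qquad (wP)(v)=\sum_{y,a}w(y,a)P_{yav},\qquad \partial w=\bar w-wP,$$
and $PV(y,a)=\sum_vP_{yav}V(v)$. We write $w(D)$ for the sum of $w$ over a set $D$, and $e_j$ for a unit vector.

Policies may be randomized and history dependent. Let $p_t(y,a)=\mathbb P(X_t=y,A_t=a)$ for $t\ge1$, so that
$$\bar p_1=\beta,\qquad \bar p_{t+1}=p_tP. \tag{1.1}$$
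We allow auxiliary randomization. This adds no new sequences $(p_t)$, since the Markov policy $p_t(y,a)/\bar p_t(y)$ reproduces any nonnegative solution of (1.1).

A policy has *finite memory* if the action is drawn according to the current state and a memory variable with finitely many values. The memory is initialized at random and updated at random from its current value and the last transition. The laws of the action and of the update do not depend on time.

The model is *unichain* if every deterministic stationary policy has one recurrent class. It is *weakly communicating* if some set $\mathbf X_0$ is closed under all actions, consists of mutually reachable states, and contains the recurrent classes of all stationary policies. Neither property is assumed unless stated.

## 2. THE LINEAR PROGRAM AND THE REALIZATION PROBLEM

The feasible set of the Linear Program is
$$\Pi_\beta=\{(z,\zeta):\ z\ge0,\ \zeta\ge0,\ \partial z=0,\ \bar z+\partial\zeta=\beta\}.$$
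Its elements satisfy $z(\mathbf K)=1$.

Put $r^T=\sum_{t\le T}(p_t-z)$. A policy has *frequencies* $z$ and finite *deviation measure* $r\in\mathbb R^{\mathbf K}$ if, along some sequence $s_n\to\infty$,
$$\frac1{s_n}\sum_{t\le s_n}p_t\to z,\qquad \frac1{s_n}\sum_{T\le s_n}r^T\to r. \tag{2.1}$$
For a stationary policy both limits exist along the full sequence [8].

**Lemma 1** ([1, Theorem 3]): *If (2.1) holds, then $(z,r+\gamma z)\in\Pi_\beta$ for all large $\gamma$.*

We say that a policy *realizes* $(z,\zeta)\in\Pi_\beta$ if (2.1) holds and $\zeta=r+\gamma z$ for some real $\gamma$. The problem in [1] asks whether every solution is realizable. Since $r(\mathbf K)=0$, the requirement is that $r$ equal
$$\rho:=\zeta-\zeta(\mathbf K)z .$$

Fix $(z,\zeta)\in\Pi_\beta$. Let $S$ and $C$ be the supports of $z$ and $\bar z$, and let $u^z$ be the stationary policy $z(y,a)/\bar z(y)$ on $C$. As $\bar z$ is invariant under $u^z$, the set $C$ splits into recurrent classes $C_1,\dots,C_m$. Define
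$$S_l=S\cap(C_l\times\mathbf A),\qquad \alpha_l=z(S_l)>0,\qquad \pi_l=z1_{S_l}/\alpha_l .$$
Then $\partial\pi_l=0$, and pairs in $S_l$ lead only to states in $C_l$.

## 3. STOPPING RULES AND THE DEVIATION MEASURE

A *rule* is a policy together with a possibly randomized stopping time $\tau\ge1$ such that $\mathbb E\tau<\infty$ and $X_\tau\in C$. The decision to stop at time $t$ is made after observing $X_t$ and before choosing $A_t$. Let $L$ be the index of the class containing $X_\tau$, and put
$$O=\mathbb E\sum_{t<\tau}e_{(X_t,A_t)},\qquad n_l=\mathbb E\big[(\tau-1)1\{L=l\}\big].$$
Counting the visits to each state up to time $\tau$ gives
$$\operatorname{law}(X_\tau)+\partial O=\operatorname{law}(X_1). \tag{3.1}$$

**Lemma 2:** *Take a rule with $X_\tau\sim\bar z$, and use $u^z$ from time $\tau$ on. The resulting policy satisfies (2.1) along the full sequence, with $r=O-\sum_ln_l\pi_l$.*

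**Proof:** Write $\xi_t=e_{(X_t,A_t)}$. The process seen from time $\tau$ is stationary, so $\mathbb E\sum_{t=\tau}^{\tau+T-1}\xi_t=Tz$. Hence
$$r^T=\mathbb E\Big[\sum_{t=1}^T\xi_t-\sum_{t=\tau}^{\tau+T-1}\xi_t\Big]=O-\mathbb E\sum_{i=1}^{\tau-1}\xi_{T+i}.$$
This is bounded in $T$, which gives the first limit. For each $i$, the ergodic theorem for finite chains gives $s^{-1}\sum_{T\le s}\xi_{T+i}\to\pi_L$ almost surely. Dominated convergence, with bound $\tau$, gives the second limit. ∎

For $w\in\mathbb R^{\mathbf K}$, let $[w]$ list the entries of $w$ outside $S$ and the totals $w(S_1),\dots,w(S_m)$. Define the *performance* of a rule and the *target* by
$$\Phi=\Big(\big(\mathbb P(L=l)\big)_l,\ \Big[O-\sum_ln_l\pi_l\Big]\Big),\qquad \varphi^*=(\alpha,[\rho]).$$
Call a rule *balanced* if $X_\tau\sim\bar z$ and $\mathbb E[\tau\mid L=l]$ does not depend on $l$. The next lemma shows that whatever $\Phi$ does not record can be corrected inside the classes.

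**Lemma 3:** *A rule with $\Phi=\varphi^*$ can be prolonged to a balanced rule for which $O-\zeta$ is a multiple of $z$. The prolongation uses finite additional memory.*

**Proof:** To *steer to* a distribution on $C_l$ means to draw a state from it and follow $u^z$ until that state is hit. This takes finite expected time and finite memory.

First, on $\{L=l\}$, steer to $\bar\pi_l$. The added steps increase $O(S_l)$ and $n_l$ equally, so $\Phi$ is unchanged. Now $X_\tau\sim\bar z$, and (3.1) gives $\partial O=\beta-\bar z=\partial\rho$. Thus
$$w=\rho-O+\sum_ln_l\pi_l$$
satisfies $[w]=0$ and $\partial w=0$. It therefore vanishes outside $S$, and its restriction $w_l$ to $S_l$ has sum zero and satisfies $\partial w_l=0$. Choose an integer $M$ so large that each
$$\mu_l=\pi_l+\frac{w_l}{\alpha_lM}$$
is positive on $S_l$. Then $\mu_l$ is a probability vector with $\partial\mu_l=0$.

Second, on $\{L=l\}$, steer to $\bar\mu_l$, use the stationary policy $\mu_l(y,a)/\bar\mu_l(y)$ for $M$ steps, and steer back to $\bar\pi_l$. Conditionally on $L=l$, the $M$ steps have occupation measure $M\pi_l+w_l/\alpha_l$. By (3.1), the two steering phases together have an occupation measure $o$ with $\partial o=0$. They use $u^z$, which is irreducible on $C_l$, so $o$ is a multiple of $\pi_l$.

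Altogether we have added $w$ and multiples of the $\pi_l$ to $O$. Since $w_l$ has sum zero, the coefficient of $\pi_l$ equals the increase of $n_l$. The new rule thus satisfies
$$O=\rho+\sum_ln_l\pi_l. \tag{3.2}$$

Finally, take $\lambda\ge\max_ln_l/\alpha_l$. On $\{L=l\}$, follow $u^z$ for an independent geometric number of steps with mean $\lambda-n_l/\alpha_l$. This preserves (3.2) and the law of $X_\tau$, and makes $n_l=\lambda\alpha_l$. The rule is now balanced, with $O=\rho+\lambda z$. ∎

## 4. CHARACTERIZATION OF THE REALIZABLE SOLUTIONS

A *test* consists of $c\in\mathbb R^{\mathbf K}$ and vectors $V_t\in\mathbb R^{\mathbf X}$, $t\ge1$, such that for some $g,h\in\mathbb R^{\mathbf X}$
$$V_t=h+tg\ \text{ for all large }t,\qquad c\cdot z=0,\qquad \bar z\cdot g=0 .$$
Its *slacks* and its *margin* are
$$\Delta_t(y,a)=c(y,a)+PV_{t+1}(y,a)-V_t(y),\qquad B=c\cdot\zeta+\bar z\cdot h-\beta\cdot V_1 .$$

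**Lemma 4:** *Suppose a policy realizes $(z,\zeta)$, and a test has $\Delta_t\ge0$ on the support of $p_t$ for every $t$. Then $\sum_tp_t\cdot\Delta_t\le B$.*

**Proof:** For large $t$, the slack $\Delta_t(y,a)$ is affine in $t$ with slope $Pg(y,a)-g(y)$. Pairs with a negative slope are therefore eventually outside the support of $p_t$. By (1.1), $\bar p_t\cdot g$ is eventually nondecreasing. By (2.1), its limit is $\bar z\cdot g=0$. Hence $\bar p_t\cdot g\le0$ for large $t$.

Using (1.1) and $c\cdot z=0$, we obtain for large $T$
$$\sum_{t\le T}p_t\cdot\Delta_t=c\cdot r^T+\bar p_{T+1}\cdot V_{T+1}-\beta\cdot V_1\le c\cdot r^T+\bar p_{T+1}\cdot h-\beta\cdot V_1 .$$
The left side is nondecreasing in $T$. Average over $T\le s_n$, let $n\to\infty$, and use $c\cdot\rho=c\cdot\zeta$. ∎

A vector is *lexicographically nonnegative* if it is zero or its first nonzero entry is positive. A finite list of tests is *valid* if its vector of slacks is lexicographically nonnegative at every $(t,y,a)$. A rule is *simple* if it is given by maps $\sigma_t:\mathbf X\to\mathbf A\cup\{\text{stop}\}$ that do not depend on $t$ from some time on.

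**Theorem 5:** *For any finite MDP, any $\beta$ and any $(z,\zeta)\in\Pi_\beta$, the following are equivalent.*

*(a) Some policy realizes $(z,\zeta)$.*

*(b) A policy with finite memory realizes $(z,\zeta)$, with (2.1) holding along the full sequence.*

*(c) There is a balanced rule for which $O-\zeta$ is a multiple of $z$.*

*(d) The target $\varphi^*$ is a convex combination of the performances of finitely many simple rules.*

*(e) Every valid list of tests has a lexicographically nonnegative vector of margins.*

If $V_t$ does not depend on $t$, then $B=\zeta\cdot\Delta$, so lists of such tests exclude no point of $\Pi_\beta$. The constraints missing from the Linear Program are those that come from time dependent $V_t$.

Together with Lemma 1, the theorem shows that every pair $(z,r)$ occurring in (2.1) is attained with finite memory. One such policy then reproduces both the gain $c\cdot z$ and the bias $c\cdot r$ for all cost functions $c$.

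**Proof of Theorem 5.**

*(d) ⇒ (b) and (c).* Choose among the simple rules by an initial lottery. This gives a rule with finite memory and $\Phi=\varphi^*$, and Lemma 3 yields (c) with finite memory. For any rule as in (c) we have $\sum_ln_l\pi_l=O(\mathbf K)z$, so Lemma 2 gives $r=O-O(\mathbf K)z=\rho$. This proves (b), and also (c) ⇒ (a). The implication (b) ⇒ (a) is trivial.

*(a) ⇒ (e).* Take a valid list and a realizing policy. Suppose the first $i-1$ tests have zero margin, and zero slack on the support of each $p_t$. The $i$-th slack is then nonnegative on these supports. By Lemma 4 the $i$-th margin is nonnegative, and if it is zero, the $i$-th slack vanishes on the supports too. Induction on $i$ gives (e).

*(e) ⇒ (d).* Assume (e). We use tests of margin zero to remove actions, until $\varphi^*$ can no longer be separated from the performances that remain.

*Step 1: forced restrictions.* Call a sequence $E=(E_t)$ of subsets of $\mathbf K$ *forced* if there is a valid list with all margins zero such that $E_t$ is the common zero set of its slacks at time $t$. The zero test shows that $E_t\equiv\mathbf K$ is forced. Appending one test to a list and applying (e) gives:

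> (∗) If $E$ is forced, and a test has $B\le0$ and $\Delta_t\ge0$ on $E_t$ for all $t$, then $B=0$ and the sequence $\{j\in E_t:\Delta_t(j)=0\}$ is forced.

Slacks are eventually affine in $t$, so a forced sequence is eventually constant. Every test satisfies $z\cdot\Delta_t=c\cdot z+\bar z\cdot g=0$ for large $t$. Induction along a valid list then shows that all its slacks vanish on $S$ for large $t$.

A *frame* is a pair $(E,N)$ with $E$ forced and $E_t=E_N$ for all $t\ge N$. By the above, $S\subset E_N$. Given a frame, draw an arc $(t,y)\to(t+1,v)$ when $P_{yav}>0$ for some $(y,a)\in E_t$. A node is *reachable* if a path leads to it from $\{1\}\times\operatorname{supp}\beta$. It is *live* if a path leads from it to some $(s,x)$ with $s\ge N$ and $x\in C$. Paths of length zero are allowed.

**Lemma 6:** *Assume (e). Every frame can be shrunk, with the same $N$, to a frame for which there are sets $R_t\subset\mathbf X$, constant for $t\ge N$, such that:*

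*(i) $\operatorname{supp}\beta\subset R_1$ and $C\subset R_N$;*

*(ii) on every arc $(t,y)\to(t+1,v)$, we have $y\in R_t$ if and only if $v\in R_{t+1}$;*

*(iii) every node $(t,y)$ with $y\in R_t$ is live;*

*(iv) for every $y\in R_N$, some node $(t,y)$ with $t\ge N$ is reachable.*

**Proof:** Only finitely many frames have a given $N$. Among those contained in the given frame, take one, $(E,N)$, that is minimal under inclusion.

Let $D_t\subset\mathbf X$ be sets that are constant for $t\ge N$ and that no arc leaves. The test $c=0$, $V_t=1_{D_t}$ has nonnegative slack on $E$, and its margin is $\bar z(D_N)-\beta(D_1)$. If this margin is at most zero, then (∗) and minimality show that it is zero and that the slack vanishes on $E$. The latter means that no arc enters the sets $D_t$ from outside.

Apply this first to the nodes that are not live. Here $\bar z(D_N)=0$. We conclude that $\beta(D_1)=0$ and that every reachable node is live.

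For $t<N$, let $R_t$ consist of the states reachable at time $t$. For $t\ge N$, let it consist of the states reachable at some time $s\ge N$. Then (iv) holds. So does (iii), because liveness does not depend on $t$ for $t\ge N$. No arc leaves these sets, and $\bar z(R_N)-\beta(R_1)=\bar z(R_N)-1\le0$. A second application of the observation gives (i) and (ii). ∎

*Step 2: a stopping problem.* For a frame, let $\Gamma(E,N)$ be the convex hull of the performances of those simple rules for which, almost surely, $\tau\ge N$ and $(X_t,A_t)\in E_t$ for all $t<\tau$.

A linear functional of the performance has the form
$$F(\alpha',[w])=b\cdot\alpha'+c\cdot w,$$
where $b\in\mathbb R^m$, and $c\in\mathbb R^{\mathbf K}$ has a constant value $c_l$ on each $S_l$. Thus $F(\Phi)$ is the expected total cost when playing $(y,a)$ costs $c(y,a)$ and stopping in $C_l$ at time $t$ costs $b_l-(t-1)c_l$.

**Lemma 7:** *For a frame with properties (i)–(iv), the set $\Gamma(E,N)$ is nonempty. If $F\ge\kappa$ on it, where $\kappa\in\mathbb R$, then there are real functions $V_t$ on $R_t$, equal to $h+tg$ for large $t$, such that $\beta\cdot V_1\ge\kappa$ and*
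$$V_t(y)\le c(y,a)+PV_{t+1}(y,a),\qquad y\in R_t,\ (y,a)\in E_t, \tag{4.1}$$
$$V_t(y)\le b_l-(t-1)c_l,\qquad y\in C_l,\ t\ge N. \tag{4.2}$$

The proof is in the Appendix.

*Step 3: separation.* By Lemmas 6 and 7, $\Gamma(E,N)$ is nonempty for every frame. Choose a frame for which $\Gamma=\Gamma(E,N)$ has the least dimension. Shrinking the frame keeps the dimension minimal, so we may assume (i)–(iv). We show that $\varphi^*\in\Gamma$, which gives (d).

Suppose not. By proper separation [12, Theorems 11.1 and 11.3], there is a functional $F$ such that $F\ge\kappa:=F(\varphi^*)$ on $\Gamma$, with strict inequality somewhere on $\Gamma$. The vectors $\rho$ and $O-\sum_ln_l\pi_l$ have sum zero, so we may add a constant to $c$ and assume $c\cdot z=0$. Then $\kappa=b\cdot\alpha+c\cdot\zeta$.

Take $V_t$ from Lemma 7, and put $V_t(y)=t\max_j|c(j)|$ for $y\notin R_t$. The extended $V_t$ still has the form $h+tg$ for large $t$. By (ii) and (4.1), $\Delta_t\ge0$ on all of $E_t$.

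For large $t$, sum (4.1) against $z$ and (4.2) against $\bar z$. Since $\sum_l\alpha_lc_l=c\cdot z=0$, we obtain
$$\bar z\cdot g\ge0,\qquad \bar z\cdot h+t\,\bar z\cdot g\le b\cdot\alpha .$$
Hence $\bar z\cdot g=0$ and $\bar z\cdot h\le b\cdot\alpha$. So $(c,V)$ is a test, and its margin satisfies
$$B\le c\cdot\zeta+b\cdot\alpha-\beta\cdot V_1=\kappa-\beta\cdot V_1\le0 .$$
By (∗), we have $\bar z\cdot h=b\cdot\alpha$ and $\beta\cdot V_1=\kappa$, and the sequence $E'_t=\{j\in E_t:\Delta_t(j)=0\}$ is forced.

As $\bar z>0$ on $C$, the equality $\bar z\cdot h=b\cdot\alpha$ makes (4.2) an equality for all large $t$. Choose $N'\ge N$ such that this holds for $t\ge N'$ and $(E',N')$ is a frame. A simple rule that respects $E'$ and has $\tau\ge N'$ meets only equalities in (4.1) and (4.2). Its expected cost therefore telescopes to $\beta\cdot V_1=\kappa$. The remainder vanishes because $V_t=O(t)$ and $\mathbb E\tau<\infty$.

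Thus $\Gamma(E',N')$ is a nonempty subset of $\Gamma\cap\{F=\kappa\}$. Since $\Gamma$ is not contained in $\{F=\kappa\}$, this subset has smaller dimension than $\Gamma$, a contradiction. ∎

## 5. PROPERTIES OF THE REALIZABLE SET

### 5.1. Decidability

**Corollary 8:** *If $P,\beta,z,\zeta$ are rational, it is decidable whether $(z,\zeta)$ is realizable.*

**Proof:** For each $N$ there are finitely many sequences $(\sigma_t)$ that are constant from time $N$ on. Whether such a sequence stops almost surely in $C$ is a question about a finite graph. If it does, its performance is rational and is found by solving linear equations. So (d), restricted to these rules, is a finite linear feasibility problem.

Next consider lists of $N$ tests whose $V_t$ are affine for $t\ge N$. They have finitely many real parameters. The lexicographically nonnegative vectors form a convex set, so validity for all integers $t\ge N$ is equivalent to the same condition for all real $t\ge N$. The existence of such a list violating (e) is therefore a first order statement over the reals, and is decidable by Tarski's theorem [13].

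Run both checks for $N=1,2,\dots$. By Theorem 5, exactly one of them eventually succeeds. ∎

We claim no bound on the running time of this procedure.

### 5.2. A graph criterion

Put $\nu=\bar z+\bar\zeta$ and $W=\operatorname{supp}\nu$. Let $G$ be the graph with an arc $y\to v$ whenever $(z+\zeta)(y,a)P_{yav}>0$ for some $a$. Since $\bar z=zP$ and
$$\nu=\beta+\zeta P, \tag{5.1}$$
the set $W$ contains $\operatorname{supp}\beta$ and no arc leaves it. Let $U$ be the set of states in $W$ that cannot be reached in $G$ from $\operatorname{supp}\beta$. Call $(z,\zeta)$ *accessible* if $U=\emptyset$.

No arc enters $U$ from outside, so summing (5.1) over $U$ gives $\bar z(U)+\bar\zeta(U)=(\zeta P)(U)\le\bar\zeta(U)$. Consequently
$$U\cap C=\emptyset,\quad\text{and no arc leaves }U. \tag{5.2}$$

**Theorem 9:** *Let $(z,\zeta)\in\Pi_\beta$.*

*(i) The solution is accessible if and only if some policy satisfies (2.1) with $\zeta=r+\sum_l\gamma_l\pi_l$ for some real $\gamma_1,\dots,\gamma_m$.*

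*(ii) If $C$ lies in one strongly connected component of $G$, in particular if $m=1$, then the solution is realizable if and only if it is accessible.*

**Proof:** Consider a policy as in (i). Every realizing policy is of this kind. For $j\notin S$, the sequence $r^T(j)$ is nondecreasing, so $\zeta(j)=\sum_tp_t(j)$. Every $j\in S$ has positive frequency. Hence
$$\bigcup_t\operatorname{supp}p_t=\operatorname{supp}(z+\zeta), \tag{5.3}$$
and accessibility follows.

Conversely, assume accessibility. Replace $\zeta$ by $\zeta+z$, which affects neither $G$ nor the conclusions. In state $y\in W$, stop with probability $\bar z(y)/\nu(y)$ and play $a$ with probability $\zeta(y,a)/\nu(y)$. The resulting substochastic matrix $Q$ on $W$ has graph $G$, and (5.1) reads $\nu=\beta+\nu Q$. Thus $\sum_i\beta Q^i\le\nu$.

Every state of $W$ has positive mass under some $\beta Q^i$, so all rows of $\sum_iQ^i$ are finite. Hence $Q^i\to0$ and $\nu=\sum_i\beta Q^i$. We have obtained a rule with $O=\zeta$ and $X_\tau\sim\bar z$, and Lemma 2 proves (i).

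For (ii), the performance of this rule can differ from $\varphi^*$ only in the coordinates $\theta_l=O(S_l)-n_l$, and the difference has sum zero. Choose $x_k\in C_k$ for each $k$. Let $H_{kl}$ be the probability that the rule, started at $x_k$, stops in $C_l$. By the hypothesis on $G$, all entries of the stochastic matrix $H$ are positive.

At the first visit to $x_k$, before deciding whether to stop, insert an independent geometric number of excursions from $x_k$ back to $x_k$ under $u^z$. The state $x_k$ is visited with positive probability, so the expected inserted time $\lambda_k$ can be any nonnegative number. The insertion adds $\lambda_k$ to $O(S_k)$ and, by the Markov property, $\lambda_kH_{kl}$ to $n_l$. So $\theta$ changes by $\lambda(I-H)$, and the other coordinates of $\Phi$ do not change.

The map $\lambda\mapsto\lambda(I-H)$ is onto the vectors with sum zero, and its kernel contains a positive vector. Some $\lambda\ge0$ therefore gives $\Phi=\varphi^*$. Lemma 3 then yields condition (c) of Theorem 5. ∎

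### 5.3. Unichain and weakly communicating models

**Theorem 10:** *For any finite MDP and any fixed $\beta$:*

*(i) every point of $\Pi_\beta$ is realizable if and only if the model is unichain;*

*(ii) the realizable points are dense in $\Pi_\beta$ if and only if the model is weakly communicating.*

**Proof:** (i) In a unichain model there cannot be two disjoint nonempty sets of states that are each closed under some choice of actions. Hence $m=1$. Applying the same remark to $U$ and $W\setminus U$, and using (5.2), gives $U=\emptyset$. Theorem 9(ii) applies.

Conversely, let a deterministic stationary policy have at least two recurrent classes. Let $r$ be its deviation measure, and let $(z,\zeta)$ be a solution that it realizes (Lemma 1). The policy has an invariant state-action distribution $w\ne z$, and $(z,\zeta+w)\in\Pi_\beta$. By (5.3), a policy realizing this point uses only the actions of the given policy, so its deviation measure is $r$. But realization requires the deviation measure $r+w-z\neq r$.

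(ii) Let the model be weakly communicating. Let $w$ be the invariant state-action distribution on $\mathbf X_0$ under uniformly chosen actions. It is positive on $\mathbf X_0\times\mathbf A$. For $(z,\zeta)\in\Pi_\beta$ and $\varepsilon>0$, consider the solution $(z,\zeta+\varepsilon w)$. In its graph, $\mathbf X_0\supset C$ is strongly connected. By (5.2), $U$ misses $C$, and hence misses $\mathbf X_0$. If $U$ were nonempty, (5.2) would give a recurrent class of a stationary policy inside $U$, which is impossible. Theorem 9(ii) shows that the solution is realizable, and density follows.

Now let the model not be weakly communicating. Take a minimal nonempty set $\mathbf X_0$ that is closed under all actions. Its states are mutually reachable; define $w$ on it as above. Some stationary policy has a recurrent class $D$ disjoint from $\mathbf X_0$.

Suppose first that no policy reaches $D$ from $\beta$. By (5.3), all realizable solutions then satisfy the closed condition $\bar\zeta(D)=0$. Adding to a feasible $\zeta$ the invariant state-action distribution of $D$ preserves feasibility and violates this condition.

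Otherwise some stationary policy reaches $D$ with positive probability and stays there. It gives a solution with $\bar z(\mathbf X_0)<1$. Under every policy $\bar p_t(\mathbf X_0)$ is nondecreasing, so all realizable solutions satisfy the closed condition $\bar\rho(\mathbf X_0)\le0$. Adding $\lambda w$ to $\zeta$ raises $\bar\rho(\mathbf X_0)$ by $\lambda(1-\bar z(\mathbf X_0))$, and violates the condition for large $\lambda$. ∎

### 5.4. Sharpness

Conditions (d) and (e) involve an unbounded time horizon. This cannot be avoided.

**Proposition 11:** *There is a model with three states and two actions in which the realizable set is not semialgebraic, and in which no fixed number of memory states suffices for all realizable solutions.*

**Proof:** Let $\mathbf X=\{0,1,2\}$, $\mathbf A=\{1,2\}$ and $\beta=e_0$. States 1 and 2 are absorbing. In state 0, action $a$ leads to state $a$ with probability $1/2$, and otherwise back to 0.

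For any policy put $q_t=\mathbb P(A_t=1\mid X_t=0)$. Then $\bar p_t(1)=\sum_{s<t}2^{-s}q_s$, so a solution realized by the policy satisfies
$$\big(\bar z(1),-\bar\rho(1)\big)=\sum_{s\ge1}q_s2^{-s}(1,s). \tag{5.4}$$
Every sequence $(q_s)$ in $[0,1]$ occurs. Indeed, if action 1 is used in the absorbing states, then $p_t$ converges geometrically and Lemma 1 applies.

The left side of (5.4) is a polynomial map of $(z,\zeta)$. The lower boundary of the image of the realizable set is polygonal, with successive slopes $1,2,3,\dots$. It has infinitely many corners, so the image is not semialgebraic. By the Tarski–Seidenberg theorem, neither is the realizable set.

The $n$-th corner minimizes $\sum_sq_s2^{-s}(s-n-\tfrac12)$, and so forces $q_s=1\{s\le n\}$. Under a policy with $d$ memory states, $p_t(0,1)=\mu Q^{t-1}v$ for some $d\times d$ matrix $Q$ and vectors $\mu,v$. By the Cayley–Hamilton theorem, such a sequence that vanishes eventually vanishes for all $t>d$. Hence $d\ge n$. ∎

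**Remark:** The lists in (e) cannot be replaced by single tests. Take two states with the deterministic actions "stay" and "move". Let $\beta=e_1$, $z=e_{(1,\text{stay})}$ and
$$\zeta_\varepsilon=e_{(2,\text{stay})}+\varepsilon\big(e_{(1,\text{move})}+e_{(2,\text{move})}\big).$$
By Theorem 9, $(z,\zeta_\varepsilon)$ is realizable for $\varepsilon>0$ but not for $\varepsilon=0$. Margins are continuous in $\zeta$, so $(z,\zeta_0)$ nevertheless passes every valid single test.

## APPENDIX

**Proof of Lemma 7.**

Consider the stopping problem of Step 2 on the nodes $(t,y)$ with $y\in R_t$. The *options* at such a node are the actions allowed by $E_t$, and also stopping if $t\ge N$ and $y\in C$. By (iii) each node has an option, and by (ii) no option leads out of these nodes. Write $R=R_N$.

For $t\ge N$, let $\sigma^0$ stop on $C$, and elsewhere in $R$ take the first action of a shortest path to $C$. Its stopping time has a geometric tail. Any deterministic Markov choice of options before time $N$, followed by $\sigma^0$, gives an element of $\Gamma(E,N)$. So this set is nonempty.

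*A lower bound.* For $M\ge\max(t,N)$, let $V_t^M(y)$ be the least expected cost from $(t,y)$ when $\sigma^0$ must be used from time $M$ on. By backward induction it is attained by deterministic Markov choices, so $\beta\cdot V_1^M\ge\kappa$. As $M$ grows, $V_t^M(y)$ decreases to a limit $V^\infty_t(y)\in[-\infty,\infty)$.

The limit $V^\infty_1$ is therefore finite on $\operatorname{supp}\beta$. The inequality $V_t^M(y)\le c(y,a)+PV_{t+1}^M(y,a)$ shows that finiteness propagates along arcs. By (iv), each $y\in R$ has a time $t_y\ge N$ with $V^\infty_{t_y}(y)>-\infty$.

Consider a randomized stationary choice of options that stops almost surely from every state of $R$. Its stopping time has a geometric tail, so switching to $\sigma^0$ at time $M$ changes its cost by an amount that tends to zero. Hence
$$\text{its cost from }(t_y,y)\text{ is at least }V^\infty_{t_y}(y). \tag{A.1}$$

*The slope $g$.* Let $J$ be the set of state-option pairs on $R$ for $t\ge N$, and put $P=0$ on stopping options. The cost of $j\in J$ at time $t$ has the form $k(j)+t\,d(j)$, where $d$ vanishes except on stopping options. Consider the polyhedron
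$$\mathcal P=\{x\in\mathbb R^J:\ x\ge0,\ \bar x-xP=\mathbf 1\text{ on }R\}.$$
It contains the occupation measure of $\sigma^0$, summed over the starting states.

Conversely, each $x\in\mathcal P$ defines a stationary choice with probabilities $x(j)/\bar x(y)$, whose matrix $Q$ satisfies $\bar x=\mathbf 1+\bar xQ$. Thus $\sum_iQ^i$ is finite. This choice stops almost surely, and $x$ is its occupation measure summed over the starting states.

Every $x\in\mathcal P$ gives total mass $|R|$ to the stopping options, so $d\cdot x$ has a minimum on $\mathcal P$. An optimal dual solution $g$ satisfies
$$g(y)\le d(j)+Pg(j)\quad\text{for every option }j\text{ at }y.$$
Let $J_0$ be the set on which equality holds, and let $\mathcal P_0$ consist of the $x\in\mathcal P$ supported in $J_0$. By complementary slackness, $\mathcal P_0\neq\emptyset$.

*The intercept $h$.* For $j\in J_0$ at state $y$,
$$k(j)+t\,d(j)=(k+Pg)(j)+t\,g(y)-(t+1)Pg(j).$$
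Under the choice defined by $x\in\mathcal P_0$, the cost from $(t,y)$ therefore equals $tg(y)$ plus the expected total of $k+Pg$. Summing over $y$ and using (A.1), we get
$$(k+Pg)\cdot x\ge\sum_{y\in R}\big(V^\infty_{t_y}(y)-t_yg(y)\big).$$
So $(k+Pg)\cdot x$ has a minimum on $\mathcal P_0$. An optimal dual solution $h$ satisfies
$$h(y)\le(k+Pg+Ph)(j)\quad\text{for every }j\in J_0\text{ at }y. \tag{A.2}$$
A basic optimal solution has at most $|R|$ positive entries, and at least one at each state. It thus defines a deterministic stationary choice $\sigma$ in $J_0$ that stops almost surely. By complementary slackness, $\sigma$ gives equality in (A.2).

*The functions $V_t$.* For $V_t=h+tg$ and an option $j$ at $y$,
$$k(j)+t\,d(j)+PV_{t+1}(j)-V_t(y)=t\big[(d+Pg)(j)-g(y)\big]+\big[(k+Pg+Ph)(j)-h(y)\big].$$
On $J_0$ the first bracket is zero and the second is nonnegative. Outside $J_0$ the first bracket is positive. Hence there is $N_1\ge N$ such that the expression is nonnegative for all $j\in J$ and $t\ge N_1$. It vanishes on the options of $\sigma$, so $V_t$ is the cost of $\sigma$ from time $t$.

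Keep these $V_t$ for $t\ge N_1$, and define $V_t$ for $t<N_1$ by backward induction, minimizing over the options. Then (4.1) and (4.2) hold. The minimizing options followed by $\sigma$ form a simple rule whose performance lies in $\Gamma(E,N)$ and whose cost is $\beta\cdot V_1$. Hence $\beta\cdot V_1\ge\kappa$. ∎

## REFERENCES

[1] E. Altman and F. Spieksma, "The Linear Program approach in Markov Decision Processes revisited", INRIA Research Report 1569, 1991. A journal version, which we have not consulted, appeared in *ZOR – Math. Methods Oper. Res.*, Vol. 42, 1995. Our citations refer to the report.

[2] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *J. Math. Anal. Appl.*, Vol. 83, pp. 495–530, 1981.

[3] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, "Markov decision processes with multiple long-run average objectives", *Logical Methods in Computer Science*, Vol. 10, No. 1, 2014.

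[4] F. Dufour and T. Prieto-Rumeau, "Absorbing Markov decision processes", arXiv:2309.07059, 2023.

[5] E. A. Feinberg and A. Shwartz, "Constrained Markov decision models with weighted discounted rewards", *Math. Oper. Res.*, Vol. 20, pp. 302–320, 1995.

[6] A. Hordijk and L. C. M. Kallenberg, "Linear programming and Markov decision chains", *Management Science*, Vol. 25, pp. 352–362, 1979.

[7] A. Hordijk and L. C. M. Kallenberg, "Constrained undiscounted stochastic dynamic programming", *Math. Oper. Res.*, Vol. 9, pp. 276–289, 1984.

[8] L. C. M. Kallenberg, *Linear Programming and Finite Markovian Control Problems*, Math. Centre Tracts 148, Amsterdam, 1983.

[9] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains", *Proc. 27th ACM Symposium on Theory of Computing*, pp. 76–82, 1995.

[10] J. C. A. Main and M. Randour, "Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies", arXiv:2502.18296, 2025.

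[11] J. W. Pitman, "Occupation measures for Markov chains", *Adv. Appl. Probab.*, Vol. 9, pp. 69–86, 1977.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
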